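\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf The Value of Timing in Eradicating Vector-Borne Diseases:\\ A Sharp Factor Two on Reciprocal Human-Vector Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much long-run average effort can be saved by letting interventions vary in time in the human-vector susceptible--infected--susceptible model. Consider any network of human groups and vector patches with reciprocal contacts, meaning that the same bites transmit the pathogen in both directions. If any measurable policy eradicates the disease, then so does the constant policy that uses twice its average personal protection (capped at full protection) and $\sqrt{32/27}<1.09$ times its average vector control. Neither constant can be lowered while keeping the other. For protection alone and a common recovery rate, we find the sharp factor as a function of the recovery and vector death rates. Without reciprocity, the worst-case factor for protection is the length of the longest transmission cycle. For linear costs on reciprocal networks, one semidefinite program yields a constant policy within a factor two of the best time-varying one. For a single population, we compute the optimal cost exactly, outside an explicit interval of recovery rates.
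\end{abstract}

\section{Introduction}

Epidemic control has developed along two lines~\cite{nowzari}. One allocates constant resources so as to bring a spectral threshold below its critical value, and scales to large networks~\cite{preciado}. The other lets interventions depend on time or on the state of the outbreak~\cite{nowzari,drakopoulos}. A planner who follows the first line needs to know how much is lost by ignoring the second.

The human-vector susceptible--infected--susceptible (HV-SIS) model of Zino, Casu, and Rizzo~\cite{zino} raises this question for vector-borne diseases. It has two interventions, vector control and personal protection. For linear costs, the cheapest constant policy that eradicates the disease uses only one of them. Time-varying policies and networks are both left open in~\cite{zino}. Timing could matter in this model, since vector control depletes a population that takes time to recover, and protection can be relaxed in the meantime.

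Earlier studies of timing mostly treat particular schedules, such as periodic or incidence-triggered spraying~\cite{church}, synchronized drug administration~\cite{gao}, pulsed curing~\cite{liu}, and intermittent quarantine~\cite{moraes}. With a single infected compartment and a linear cost, the schedule of transmission reduction is irrelevant~\cite{gros}. For cooperative systems of higher dimension, there are lower bounds on the growth rate in terms of averaged coefficients~\cite{cgp,mierczynski}. The bound of~\cite{cgp} uses geometric time averages of the contagion rates, which vanish under intermittent full protection. The bound of~\cite{mierczynski} pairs opposite arcs, and a weighted form of it is our starting point. We know of no earlier sharp comparison between all time-varying policies and constant ones for a human-vector model.

Here, we give such a comparison on networks with time-invariant parameters in which vectors stay in their patch. Our contribution has two parts. First, for reciprocal contacts, every eradicating policy can be replaced by a constant one with at most twice the average protection and less than $9\%$ more vector control, whatever the size and heterogeneity of the network (Theorem~\ref{th:main}). For protection alone, with a common recovery rate $\gamma$ and vector death rates $\mu_j$, the sharp factor is $1+\max_j\min\{\gamma/\mu_j,\mu_j/\gamma\}$ (Theorem~\ref{th:rates}). Without reciprocity, no factor independent of the network exists (Theorem~\ref{th:directed}).

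Second, we study linear costs. On reciprocal networks, a semidefinite program approximates the optimal time-varying cost within a factor two (Corollary~\ref{cor:sdp}). For the model of~\cite{zino}, with threshold $\sigma_0>1$, we compute this cost exactly when $\gamma\le\mu$ or $\gamma\ge\sigma_0\mu$ (Theorem~\ref{th:exact}). In these cases, for an open interval of prices, alternating the two interventions is strictly cheaper than using either alone.

\section{Network HV-SIS Epidemic Model}

There are $N$ human groups, indexed by $i$, and $M$ vector patches, indexed by $j$. Let $x_i$ be the infected fraction of group $i$, and let $y_j$ and $z_j$ be the quantities of non-carrier and carrier vectors in patch $j$. They evolve according to
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_i&=-\gamma_ix_i+(1-f_i)(1-x_i)\textstyle\sum_j\beta^h_{ij}z_j,\\
\dot y_j&=\omega_j-(\mu_j+u_j)y_j-y_j\textstyle\sum_i\beta^v_{ij}x_i,\\
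\dot z_j&=y_j\textstyle\sum_i\beta^v_{ij}x_i-(\mu_j+u_j)z_j.
\end{align}
\end{subequations}
The recovery, birth, and death rates $\gamma_i,\omega_j,\mu_j$ are positive, and the contagion rates $\beta^h_{ij},\beta^v_{ij}$ are nonnegative. The inputs are the personal protection $f_i(t)\in[0,1]$ and the vector control $u_j(t)\ge0$. We write $b_i=1-f_i$. For $N=M=1$, this is the controlled model of~\cite{zino}, whose inputs are $u$ and $\beta^hf$.

A \emph{policy} is any measurable, locally integrable choice of these inputs. This includes the signal generated by any feedback law along a well-defined closed-loop trajectory. The disease is initially present everywhere: initial conditions lie in
\[
\mathcal D=\{0<x_i\le1,\ y_j\ge0,\ z_j>0,\ y_j+z_j\le\omega_j/\mu_j\},
\]
which is forward invariant. A policy is \emph{eradicating} if $x(t)\to0$ for some initial condition in $\mathcal D$, and \emph{globally eradicating} if this holds for all of them.

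An \emph{average effort} of a policy is any finite limit
\[
(\bar f,\bar u)=\lim_{\nu\to\infty}\frac1{T_\nu}\int_0^{T_\nu}(f,u)\,dt,\qquad T_\nu\to\infty.
\]
We denote averages along $T_\nu$ by $\av{\cdot}$, passing to a subsequence so that the finitely many averages used in a proof exist.

\begin{assumption}[Reciprocity]\label{a:rec}
There are $w_{ij}\ge0$ and $\alpha^h_i,\alpha^v_j>0$ such that $\beta^h_{ij}=\alpha^h_iw_{ij}$ and $\beta^v_{ij}=\alpha^v_jw_{ij}$.
\end{assumption}

Here, $w_{ij}$ is the rate at which a vector of patch $j$ bites members of group $i$. The other factors contain group sizes and transmission probabilities. This is the usual structure of models in which humans divide their time among patches~\cite{hasibeder,cosner}. It holds whenever $N=M=1$ and both contagion rates are positive.

\section{Main Results on Time-Varying Policies}

We begin by replacing vector control with a state variable. Let $v_j=y_j+z_j$ and $n_j=\omega_j/v_j$. Then $n_j\ge\mu_j$ and $\frac{d}{dt}\log v_j=n_j-\mu_j-u_j$. Since $v_j$ is bounded above,
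\begin{equation}\label{eq:budget}
\int_0^T(n_j-\mu_j)\,dt\le\int_0^Tu_j\,dt+O(1).
\end{equation}
Consequently, for any measurable $B(t)\in[0,1]$,
\begin{equation}\label{eq:weighted}
\av{Bn_j}\le\mu_j\av B+\bar u_j.
\end{equation}
This inequality limits how scarce vectors can be during the periods without protection.

\begin{lemma}\label{lem:linear}
Consider a trajectory of \eqref{eq:model} in $\mathcal D$ with $x(t)\to0$. For every $\vartheta\in(0,1)$, all positive solutions of
\begin{equation}\label{eq:linear}
\begin{aligned}
\dot X_i&=-\gamma_iX_i+\vartheta b_i(t)\textstyle\sum_j\beta^h_{ij}\omega_jP_j/n_j(t),\\
\dot P_j&=-n_j(t)P_j+\textstyle\sum_i\beta^v_{ij}X_i
\end{aligned}
\end{equation}
are bounded. If $u\equiv0$, this also holds with $n_j(t)$ replaced by $\mu_j$.
\end{lemma}
\begin{proof}
The carrier fraction $p_j=z_j/v_j$ satisfies
\begin{equation}\label{eq:p}
\dot p_j=(1-p_j)\textstyle\sum_i\beta^v_{ij}x_i-n_jp_j,
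\end{equation}
so $p_j\to0$. Eventually, all $1-x_i$ and $1-p_j$ exceed $\sqrt\vartheta$. From then on, $(\sqrt\vartheta x,p)$ is a positive bounded supersolution of the cooperative system \eqref{eq:linear}, and a multiple of it dominates any given solution. If $u\equiv0$, then $y_j\to\omega_j/\mu_j$, and the same argument applies with $\mu_jz_j/\omega_j$ in place of $p_j$.
\end{proof}

For a constant policy, $n_j(t)\to\mu_j+u_j$. Let $J_\vartheta(f,u)$ be the limiting matrix of \eqref{eq:linear}, and let $\Lambda(f,u)$ be the spectral abscissa of $J_1(f,u)$. Let $\sigma(f,u)$ be the spectral radius of the next-generation matrix
\[
\mathcal K_{ii'}=\frac{1-f_i}{\gamma_i}\sum_j\frac{\beta^h_{ij}\beta^v_{i'j}\omega_j}{(\mu_j+u_j)^2}.
\]
The spectral abscissa of $J_\vartheta$ has the sign of $\vartheta\sigma-1$~\cite{vdd}. Set $a_{ij}=(\beta^h_{ij}\beta^v_{ij}\omega_j)^{1/2}$. Under Assumption~\ref{a:rec}, $\mathcal K=DwEw^\top$ with nonnegative diagonal matrices $D$ and $E$. Hence, in the spectral norm,
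\begin{equation}\label{eq:G}
\sigma(f,u)=\|G(f,u)\|^2,\quad G_{ij}=\frac{a_{ij}\sqrt{1-f_i}}{\sqrt{\gamma_i}\,(\mu_j+u_j)}.
\end{equation}
The following threshold property is classical~\cite{hasibeder,cosner,zino}. We prove the form that we need.

\begin{proposition}\label{prop:constant}
A constant policy is globally eradicating if $\sigma(f,u)\le1$, and is not eradicating otherwise.
\end{proposition}
\begin{proof}
Let $x_i^\infty=\limsup x_i(t)$ and $F=\mathcal Kx^\infty$. Scalar comparison in \eqref{eq:p}, and then in the equation for $x_i$, gives $x_i^\infty\le F_i/(1+F_i)$. If $x^\infty\ne0$, it follows that $\mathcal Kx^\infty\ge(1+\varepsilon)x^\infty$ for some $\varepsilon>0$, so $\sigma>1$. Conversely, if $\sigma>1$, choose $\vartheta<1$ with $\vartheta\sigma>1$. The matrix of \eqref{eq:linear} then converges to a Metzler matrix with positive spectral abscissa. By comparison, positive solutions are unbounded, and Lemma~\ref{lem:linear} excludes eradication.
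\end{proof}

All our examples rely on slow alternation, whose growth rate is known to approach the average of the frozen growth rates~\cite{benaim}. The next version allows reducible matrices and accounts for the transient of the vector population.

\begin{lemma}\label{lem:slow}
Let two constant policies have abscissas $\Lambda_1,\Lambda_2$ with $g\Lambda_1+(1-g)\Lambda_2<0$, where $g\in[0,1]$. For large $T$, applying them alternately for times $gT$ and $(1-g)T$ is globally eradicating.
\end{lemma}
\begin{proof}
Replacing $1-x_i$ by $1$ and $y_j$ by $v_j$ gives a linear cooperative system that dominates $(x,z)$. At time $t$ after a switch, $|v_j-\omega_j/(\mu_j+u_j)|\le(\omega_j/\mu_j)e^{-\mu_jt}$. In each phase, the matrix of this system is therefore a constant matrix similar to $J_1(f,u)$, plus a term whose norm has uniformly bounded integral. By Gr\"onwall's inequality, for every $\varepsilon>0$, the transition matrix over a period has norm at most $C_\varepsilon e^{(g\Lambda_1+(1-g)\Lambda_2+\varepsilon)T}$. Here, $C_\varepsilon$ depends neither on $T$ nor on the initial condition. This bound is below one for small $\varepsilon$ and large $T$.
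\end{proof}

For $N=M=1$, we use the notation
\begin{gather*}
K=\beta^h\beta^v\omega,\qquad\sigma_0=K/(\gamma\mu^2),\\
\ell=\min\{\gamma,\mu\},\qquad L=\max\{\gamma,\mu\}.
\end{gather*}
Then $\Lambda(1,0)=-\ell$, while $\Lambda(0,n-\mu)$ is the larger root of $(\lambda+\gamma)(\lambda+n)=K/n$, namely
\begin{equation}\label{eq:lambda}
\lambda(n)=-\frac{\gamma+n}2+\sqrt{\frac{(n-\gamma)^2}4+\frac Kn}.
\end{equation}
Suppose that $\sigma_0>1$ and $u\equiv0$, and let $\lambda_0=\lambda(\mu)$. By Lemma~\ref{lem:slow}, intermittent full protection eradicates the disease with any average effort above $\lambda_0/(\lambda_0+\ell)$. Constant protection requires at least
\begin{equation}\label{eq:gap}
1-\frac1{\sigma_0}=\frac{\lambda_0}{\lambda_0+\ell}\Big(1+\frac{\ell}{\lambda_0+L}\Big).
\end{equation}
Thus, timing does save effort. To bound the saving, we derive a threshold that every eradicating policy must satisfy. Define
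\[
\eta_j(g,u)=\frac{g^{3/2}}{\sqrt{\mu_jg+u}},\quad
\hat G_{ij}(f,u)=\frac{a_{ij}\,\eta_j(1-f_i,u_j)}{\sqrt{\gamma_i(\mu_j+u_j)}},
\]
with $\eta_j(0,0)=0$.

\begin{proposition}\label{prop:necessary}
Every average effort of an eradicating policy satisfies $\|\hat G(\bar f,\bar u)\|\le1$.
\end{proposition}
\begin{proof}
Take a positive solution of \eqref{eq:linear} and nonnegative vectors $\xi,\zeta$. By Lemma~\ref{lem:linear}, $V=\sum_i\xi_i^2\log X_i+\sum_j\zeta_j^2\log P_j$ is bounded above. As in~\cite{mierczynski}, we apply the arithmetic--geometric mean (AM--GM) inequality to the terms in $P_j/X_i$ and $X_i/P_j$:
\[
\dot V\ge-\sum_i\gamma_i\xi_i^2-\sum_jn_j\zeta_j^2+2\sqrt\vartheta\sum_{i,j}a_{ij}\xi_i\zeta_j\sqrt{\frac{b_i}{n_j}}.
\]
Let $g_i=1-\bar f_i$. If $g_i>0$, then $\sqrt{b_i}\ge b_i$, Jensen's inequality with weight $b_i$, and \eqref{eq:weighted} give
\[
\av{\sqrt{b_i/n_j}}\ge g_i\big(\av{b_in_j}/g_i\big)^{-1/2}\ge\eta_j(g_i,\bar u_j).
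\]
The resulting bound is trivial if $g_i=0$. Averaging the inequality for $\dot V$ and letting $\vartheta\to1$, we obtain
\[
2\sum_{i,j}a_{ij}\eta_j(g_i,\bar u_j)\xi_i\zeta_j\le\sum_i\gamma_i\xi_i^2+\sum_j(\mu_j+\bar u_j)\zeta_j^2.
\]
The norm of a nonnegative matrix is attained on nonnegative vectors, so rescaling $\xi$ and $\zeta$ completes the proof.
\end{proof}

\begin{remark}\label{rem:vector}
Since $\hat G(0,u)=G(0,u)$, timing does not help vector control alone on a reciprocal network. If a policy with $f\equiv0$ is eradicating, so is the constant policy $(0,\bar u)$. For periodic policies, this can also be deduced from \eqref{eq:budget} and~\cite{cgp}.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{a:rec} hold, and let $(\bar f,\bar u)$ be an average effort of an eradicating policy. Then the constant policy
\begin{equation}\label{eq:double}
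f_i^*=\min\{2\bar f_i,1\},\qquad u_j^*=\sqrt{32/27}\;\bar u_j
\end{equation}
is globally eradicating. If either constant is lowered and the other is kept, the statement fails already for $N=M=1$.
\end{theorem}
\begin{proof}
Let $\kappa_0=\sqrt{32/27}$. We claim that, for arbitrary $(\bar f,\bar u)$,
\begin{equation}\label{eq:entry}
G_{ij}(f^*,u^*)\le\hat G_{ij}(\bar f,\bar u).
\end{equation}
If $\bar f_i\ge1/2$, the left side is zero. Otherwise, put $s=\bar f_i/(1-\bar f_i)\in[0,1)$, so that $(1-2\bar f_i)/(1-\bar f_i)^2=1-s^2$. Dropping indices, it suffices to show that
\[
(1-s^2)\big(\mu+(1+s)\bar u\big)(\mu+\bar u)\le(\mu+\kappa_0\bar u)^2.
\]
We compare the coefficients of $\mu^2$, $\mu\bar u$, and $\bar u^2$. They satisfy $1-s^2\le1$,
\begin{align*}
(1-s^2)(2+s)&\le2+s-2s^2\le17/8<2\kappa_0,\\
(1-s^2)(1+s)&\le32/27=\kappa_0^2,
\end{align*}
where the last maximum is attained at $s=1/3$. This proves \eqref{eq:entry}. The spectral norm is monotone on nonnegative matrices, so Proposition~\ref{prop:necessary} and \eqref{eq:G} give $\sigma(f^*,u^*)\le1$. Proposition~\ref{prop:constant} then applies.

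For the constant $2$, take $\gamma=\mu$ and $u\equiv0$, and let $\sigma_0\downarrow1$ in \eqref{eq:gap}.

For $\kappa_0$, take $\gamma=\mu$, $n=\mu+U$, and $K=\frac43\gamma n^2$. Then $\lambda(n)<\gamma/3$. By Lemma~\ref{lem:slow}, we can eradicate the disease by using $(f,u)=(0,U)$ for three quarters of the time and $(1,0)$ for the rest. The average effort is $(\frac14,\frac34U)$. For $0<\kappa<\kappa_0$, however, $\sigma(\frac12,\frac34\kappa U)\to32/(27\kappa^2)>1$ as $U\to\infty$.
\end{proof}

The first example has equal recovery and death rates. For malaria, human infections typically last much longer than mosquitoes live, and \eqref{eq:gap} shows a far smaller saving in one population. We next prove that no reciprocal network increases the worst-case saving. This requires adding to $V$ a term that depends on the local growth rates, which the following lemma supplies.

\begin{lemma}\label{lem:s}
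Let $0<\ell\le L$ and $\kappa\ge1+\ell/L$. Set $Q(\rho)=(\rho+\ell)(\rho+L)$, and define the concave function
\[
H(s)=2s-1-\frac{(\max\{1-s,0\})^2}{\kappa-1}.
\]
There is a continuous, square-integrable function $s:[-\ell,\infty)\to(0,\frac{1+\kappa}2]$ such that
\begin{equation}\label{eq:s}
(\ell+L)\rho-s(\rho)^2Q(\rho)+\ell L\,H(s(\rho))\ge0.
\end{equation}
\end{lemma}
\begin{proof}
For $\rho\le0$, take $s=1-\rho/(2L)\in[1,\frac{1+\kappa}{2}]$. The left side of \eqref{eq:s} equals $(\rho+\ell)\rho^2(3L-\rho)/(4L^2)\ge0$. For $\rho\ge0$, take $s=L(\ell+L)/(Q+L^2)\le1$. Since $\ell L/(\kappa-1)\le L^2$, the left side is at least
\begin{multline*}
(\ell+L)\rho-s^2Q+\ell L(2s-1)-L^2(1-s)^2\\
=\frac{(\ell+L)\rho^2(\rho+\ell)}{Q+L^2}\ge0.
\end{multline*}
Both formulas give $s(0)=1$, and $s=O(\rho^{-2})$ at infinity.
\end{proof}

\begin{theorem}\label{th:rates}
Let Assumption~\ref{a:rec} hold, let $\gamma_i=\gamma$ for all $i$, and set
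\[
\kappa=1+\max_j\min\{\gamma/\mu_j,\ \mu_j/\gamma\}.
\]
If an eradicating policy with $u\equiv0$ has average effort $(\bar f,0)$, then the constant policy $f_i^*=\min\{\kappa\bar f_i,1\}$, $u^*=0$ is globally eradicating. Already for $N=M=1$ and any given $\gamma,\mu$, no smaller factor works for all contagion rates.
\end{theorem}
\begin{proof}
Sharpness follows from \eqref{eq:gap} as $\sigma_0\downarrow1$. For the main claim, discard the patches with no contacts, and suppose that $\sigma(f^*,0)>1$. Choose $\delta>0$ so small that $\tilde f_i=\bar f_i+\delta$ and $\tilde b_i=\max\{1-\kappa\tilde f_i,0\}$ satisfy $\sigma(1-\tilde b,0)>1$. Set $\vartheta=1/\sigma(1-\tilde b,0)$ and $q_{ij}=a_{ij}\sqrt{\vartheta/\mu_j}$.

By \eqref{eq:G}, the matrix $\vartheta G^\top G$, evaluated at $(1-\tilde b,0)$, has a nonnegative eigenvector with eigenvalue one. Dividing its entries by $\sqrt{\gamma\mu_j}$ gives a nonzero $\phi\ge0$ with
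\begin{equation}\label{eq:perron}
\sum_i\tilde b_iq_{ij}A_i=\gamma\mu_j\phi_j,\qquad A_i:=\sum_jq_{ij}\phi_j.
\end{equation}

First, we eliminate the humans. Take a positive solution of \eqref{eq:linear} with $n_j$ replaced by $\mu_j$ and with $\dot P(0)=0$. It is bounded by Lemma~\ref{lem:linear}. Put $Z_j=P_j(\omega_j/(\mu_j\alpha_j^v))^{1/2}$. Since the recovery rate is common,
\[
\ddot Z_j+(\gamma+\mu_j)\dot Z_j+\gamma\mu_jZ_j=\sum_{i,m}b_iq_{ij}q_{im}Z_m.
\]
Hence, $\rho_j=\dot Z_j/Z_j$ satisfies
\[
\dot\rho_j=-(\rho_j+\gamma)(\rho_j+\mu_j)+\sum_{i,m}b_iq_{ij}q_{im}\frac{Z_m}{Z_j}.
\]
As $\rho_j(0)=0$, we have $\rho_j\ge-\min\{\gamma,\mu_j\}$ at all times.

Second, let $s_j(\cdot)$ be given by Lemma~\ref{lem:s} for the rates $\gamma,\mu_j$ and our $\kappa$. The function
\[
V=\sum_j\phi_j^2\Big[(\gamma+\mu_j)\log Z_j+\int_0^{\rho_j}s_j(\rho)^2\,d\rho\Big]
\]
is bounded above. Write $s_j=s_j(\rho_j(t))$. By \eqref{eq:s},
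\begin{multline*}
\dot V\ge-\sum_j\gamma\mu_j\phi_j^2H(s_j)\\
+\sum_ib_i\Big(\sum_j\frac{q_{ij}\phi_j^2s_j^2}{Z_j}\Big)\Big(\sum_mq_{im}Z_m\Big).
\end{multline*}
For $A_i>0$, define the weighted mean $S_i=\sum_jq_{ij}\phi_js_j/A_i$. For $A_i=0$, put $S_i=1$. We apply \eqref{eq:perron} and the concavity of $H$ to the first sum, and the Cauchy--Schwarz inequality to the second. This gives
\begin{equation}\label{eq:Vdot}
\dot V\ge\sum_iA_i^2\big[b_iS_i^2-\tilde b_iH(S_i)\big].
\end{equation}

Third, we bound each bracket. It is nonnegative if $\tilde b_i=0$. If $\tilde b_i>0$, we claim, dropping the index, that
\begin{equation}\label{eq:bracket}
(1-f)S^2-\tilde bH(S)\ge\frac{\kappa\tilde b}{1-\tilde f}(\tilde f-f).
\end{equation}
Both sides are affine in $f$, so it is enough to check the endpoints. For $f=1$, the claim is $H(S)\le\kappa$, which follows from $S\le(1+\kappa)/2$. For $f=0$, the claim is
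\[
\frac{S^2}{1-\kappa\tilde f}-\frac{\kappa\tilde f}{1-\tilde f}-H(S)\ge0.
\]
If $S\ge1$, the left side is at least $S^2-(2S-1)\ge0$. If $S\le1$, it equals $\kappa(S-\chi)^2/((\kappa-1)\chi)$, where $\chi=(1-\kappa\tilde f)/(1-\tilde f)>0$. This proves \eqref{eq:bracket}.

By \eqref{eq:Vdot} and \eqref{eq:bracket}, $\dot V$ is bounded below by a function with average
\[
\delta\kappa\sum_{i:\tilde b_i>0}\frac{\tilde b_iA_i^2}{1-\tilde f_i}\ge\delta\kappa\sum_j\gamma\mu_j\phi_j^2>0.
\]
This contradicts the upper bound on $V$. Hence, $\sigma(f^*,0)\le1$.
\end{proof}

For example, if infections last at least ten times as long as vectors live in every patch, any eradicating schedule of protection alone can be replaced by a constant one with $10\%$ more effort.

Finally, we drop reciprocity. The \emph{transmission graph} has an arc from patch $j$ to group $i$ if $\beta^h_{ij}>0$, and an arc from $i$ to $j$ if $\beta^v_{ij}>0$.

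\begin{theorem}\label{th:directed}
Suppose that every simple directed cycle of the transmission graph has length at most $2k$, where $k\ge1$ is an integer. If $(\bar f,\bar u)$ is an average effort of an eradicating policy, then the constant policy $f_i^*=\min\{2k\bar f_i,1\}$, $u^*=2\bar u$ is globally eradicating. For every $k$, the factor $2k$ cannot be lowered.
\end{theorem}
\begin{proof}
Suppose that $\sigma(f^*,u^*)>1$. For some $\vartheta<1$, the matrix $J^*=J_\vartheta(f^*,u^*)$ has an irreducible principal block with Perron eigenvalue $\Lambda^*>0$. Every group in this block has $b_i^*:=1-f_i^*>0$. Let $\xi,\zeta>0$ be left and right eigenvectors of the block, with $\xi^\top\zeta=1$.

For distinct nodes $a,c$ of the block, let $F_{ac}=\xi_aJ^*_{ac}\zeta_c$. Then $\sum_cF_{ac}=\sum_cF_{ca}$, so $F$ is a sum of flows along simple cycles $\mathcal C$, with weights $F_{\mathcal C}>0$. Let $J(t)$ be the matrix of \eqref{eq:linear}, let $W=(X,P)$ be a positive solution, and put $V=\sum_a\xi_a\zeta_a\log W_a$. Applying AM--GM along each cycle cancels the state variables and gives
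\[
\dot V\ge\sum_a\xi_a\zeta_aJ_{aa}(t)+\sum_{\mathcal C}F_{\mathcal C}\,|\mathcal C|\,\Pi_{\mathcal C}(t).
\]
Here, with $|\mathcal C|=2m$ and $n_j^*=\mu_j+2\bar u_j$,
\[
\Pi_{\mathcal C}=\prod_{i\in\mathcal C}(b_i/b_i^*)^{\frac1{2m}}\prod_{j\in\mathcal C}(n_j^*/n_j)^{\frac1{2m}}.
\]

Let $B=\prod_{i\in\mathcal C}b_i$ and $g=\av B$. Then $g\ge1-\sum_{i\in\mathcal C}\bar f_i>1/2$. AM--GM, applied to the $m$ numbers $b_i^*$ and $m$ ones, gives
\[
\prod_{i\in\mathcal C}(b_i^*)^{\frac1{2m}}\le1-\frac km\sum_{i\in\mathcal C}\bar f_i\le g.
\]
By \eqref{eq:weighted}, $\av{Bn_j}/g\le n_j^*$. The function $\prod_jn_j^{-1/(2m)}$ is convex and decreasing, so Jensen's inequality yields
\[
\Big\langle B\prod_{j\in\mathcal C}(n_j^*/n_j)^{\frac1{2m}}\Big\rangle\ge g.
\]
Since $B^{1/(2m)}\ge B$, we conclude that $\av{\Pi_{\mathcal C}}\ge1$. Also, $\av{J_{aa}}\ge J^*_{aa}$. The lower bound on $\dot V$ therefore has average at least $\xi^\top J^*\zeta=\Lambda^*>0$, contradicting Lemma~\ref{lem:linear}.

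For sharpness, take a directed ring of $k$ groups and $k$ patches, with $\gamma_i=\mu_j=\omega_j=1$ and rate $1+\varepsilon$ on every arc. The abscissa is $\varepsilon$ without control, and $-1$ when group $1$ is fully protected. By Lemma~\ref{lem:slow}, $\bar f_1=\varepsilon$ suffices, with all other inputs zero. Constant protection of this group requires $f_1\ge1-(1+\varepsilon)^{-2k}=2k\varepsilon+O(\varepsilon^2)$.
\end{proof}

\section{Optimal Control of the HV-SIS Model}

We now consider the linear cost $C(f,u)=\sum_ic^h_if_i+\sum_jc^v_ju_j$, with positive weights. Let
\[
C_{\rm dyn}=\inf\ \liminf_{T\to\infty}\frac1T\int_0^TC(f(t),u(t))\,dt,
\]
where the infimum is over eradicating policies. Let $C_{\rm const}$ be the infimum over constant eradicating policies. The first problem is infinite-dimensional, and the second is nonconvex even for one population. We compare both with
\begin{equation}\label{eq:sdp}
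\begin{aligned}
C_{\rm rel}=\min_{f,u,R}\ &C(f,u)\\
\text{subject to }&\begin{bmatrix}\diag(\gamma)&R\\R^\top&\diag(\mu+u)\end{bmatrix}\succeq0,\\
&R_{ij}\ge a_{ij}\eta_j(1-f_i,u_j),\\
&0\le f_i\le1,\quad u_j\ge0.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:sdp}
Problem \eqref{eq:sdp} can be written as a semidefinite program with $O(NM)$ variables. Under Assumption~\ref{a:rec},
\[
C_{\rm rel}\le C_{\rm dyn}\le C_{\rm const}\le2C_{\rm rel},
\]
and applying \eqref{eq:double} to a minimizer gives a globally eradicating constant policy of cost at most $2C_{\rm rel}$. The supremum of $C_{\rm const}/C_{\rm dyn}$ over reciprocal instances with $\sigma(0,0)>1$ is $2$.
\end{corollary}
\begin{proof}
Let $g=1-f_i$. The constraint on $R_{ij}$ holds exactly when $R_{ij}\ge0$ and some $t\ge0$ satisfies $t^2\le g(\mu_jg+u_j)$ and $a_{ij}g^2\le R_{ij}t$. These are $2\times2$ linear matrix inequalities. By a Schur complement and monotonicity of the norm, $(f,u)$ is feasible exactly when $\|\hat G(f,u)\|\le1$.

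A policy of finite cost has an average effort of the same cost, so Proposition~\ref{prop:necessary} gives $C_{\rm rel}\le C_{\rm dyn}$. The construction and the upper bound follow from \eqref{eq:entry}. For the last claim, use \eqref{eq:gap} with $\gamma=\mu$, $\sigma_0\downarrow1$, and sufficiently expensive vector control.
\end{proof}

For a single population, we can go further and compute $C_{\rm dyn}$. Let $n_e=\mu\sqrt{\sigma_0}$ be the zero of $\lambda(n)$.

\begin{theorem}\label{th:exact}
Let $N=M=1$ and $\sigma_0>1$, and suppose that $\gamma\le\mu$ or $\gamma\ge\sigma_0\mu$. Then
\begin{equation}\label{eq:exact}
C_{\rm dyn}=\min_{\mu\le n\le n_e}\frac{\ell\,c^v(n-\mu)+c^h\lambda(n)}{\ell+\lambda(n)}.
\end{equation}
For a minimizer $n$, this cost is approached by slowly alternating vector control, $(f,u)=(0,n-\mu)$, with full protection, $(f,u)=(1,0)$.
\end{theorem}
\begin{proof}
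Denote the right side by $C^*$. By Lemma~\ref{lem:slow}, any fraction of protected time above $\lambda(n)/(\ell+\lambda(n))$ suffices. Hence, $C_{\rm dyn}\le C^*$.

For the converse, fix an eradicating policy and apply Lemma~\ref{lem:linear} with $\vartheta$ close to one. Replacing $K$ by $\vartheta K$ preserves the hypotheses, and $C^*$ is continuous in $K$. After this replacement and a rescaling of $X$, we may therefore assume that the positive solutions of
\begin{equation}\label{eq:one}
\dot X=-\gamma X+KbP/n,\qquad\dot P=X-nP
\end{equation}
are bounded.

First, we choose a price $\theta$ for growth. The square root in \eqref{eq:lambda} is the Euclidean norm of $((n-\gamma)/2,\sqrt{K/n})$, so $\lambda$ is strictly convex. Implicit differentiation gives $\lambda'<0$ and $\lambda'(n_e)=-2\gamma/(\gamma+n_e)$. Note that $C^*<c^h$ and $C^*\le c^v(n_e-\mu)$. Set
\[
\theta_e=c^v\,\frac{\gamma+n_e}{2\gamma},\qquad\theta=\min\Big\{\theta_e,\frac{c^h-C^*}\ell\Big\}>0.
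\]
We claim that
\begin{equation}\label{eq:support}
c^v(n-\mu)+\theta\lambda(n)\ge C^*\quad\text{for all }n\ge\mu.
\end{equation}
With $\theta_e$ in place of $\theta$, this holds because the left side is minimized at $n_e$. This also covers $n\ge n_e$, where $\lambda\le0$. For $n\le n_e$, the inequality with $(c^h-C^*)/\ell$ in place of $\theta$ follows from the definition of $C^*$.

Second, fix $r>0$ with $r\ge\mu-\gamma$, and define
\[
\Gamma(n,b,\psi)=(1-\psi)(r-n)+\psi\Big(\frac{Kb}{nr}-\gamma\Big).
\]
We show that some $\psi\in[0,1]$ satisfies
\begin{equation}\label{eq:hj}
c^v(n-\mu)+c^h(1-b)+\theta\,\Gamma(n,b,\psi)\ge C^*
\end{equation}
for all $n\ge\mu$ and $b\in[0,1]$. Put $d=\max\{\gamma-\mu,0\}$ and $\bar\psi=r/(r+d)$. We look for $\psi$ in $[0,\bar\psi]$.

Consider $b=1$. The left side of \eqref{eq:hj} is continuous, convex in $n$, and affine in $\psi$, which ranges over a compact interval. By Sion's minimax theorem~\cite{sion}, $\max_\psi$ and $\inf_n$ commute. It thus suffices to find a suitable $\psi$ for each $n$ separately. Write $\lambda=\lambda(n)$. If $r\ge n+\lambda$, then $\psi=0$ works by \eqref{eq:support}.

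If $r<n+\lambda$, take $\psi=\bar\psi$. For $d=0$, we have $\Gamma=K/(nr)-\gamma>\lambda$, and \eqref{eq:support} applies again. For $d>0$, we have $\Gamma=-\mu+E/(r+d)$, where
\[
E=K/n-d(n-\mu)=(\lambda+\mu)(\lambda+n+d).
\]
If $E\ge0$, then $\Gamma\ge\lambda$, which suffices. If $E<0$, then $\Gamma\ge-\mu+E/d=K/(dn)-n$, and this last quantity is negative. The hypothesis $\gamma\ge\sigma_0\mu$ gives $n_e^2\le\gamma\mu$, and hence $\theta_e<c^v$. By AM--GM and $K=\gamma n_e^2$, the left side of \eqref{eq:hj} is at least
\begin{align*}
&(c^v-\theta_e)n+\frac{\theta_eK}{dn}-c^v\mu\\
&\quad\ge c^vn_e\sqrt{\frac{\gamma^2-n_e^2}{\gamma(\gamma-\mu)}}-c^v\mu\ge c^v(n_e-\mu)\ge C^*.
\end{align*}
Thus, a single $\psi\in[0,\bar\psi]$ satisfies \eqref{eq:hj} for $b=1$ and all $n\ge\mu$.

Letting $n\to\infty$ shows that this $\psi$ satisfies $c^v\ge\theta(1-\psi)$. For $b=0$, the left side of \eqref{eq:hj} is therefore smallest at $n=\mu$. There,
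\[
\Gamma=(1-\psi)(r-\mu)-\psi\gamma\ge-\ell,
\]
because $r\ge\mu-\gamma$ if $d=0$, and because $\psi\le\bar\psi$ if $d>0$. Since $c^h-\theta\ell\ge C^*$, \eqref{eq:hj} holds for $b=0$. It is affine in $b$, so it holds for all $b\in[0,1]$.

Third, let $\psi(r)$ be the largest value in $[0,1]$ for which \eqref{eq:hj} holds for all $n$ and $b$. The admissible pairs $(r,\psi)$ form a relatively closed set, so $\psi(\cdot)$ is upper semicontinuous and hence Borel. Take a positive solution of \eqref{eq:one} such that $r=X/P$ starts at $\mu$. Since $\dot r\ge r(\mu-\gamma-r)$, the condition $r\ge\mu-\gamma$ is preserved. The function
\[
V=\log P+\int_\mu^r\psi(\varrho)\frac{d\varrho}\varrho\le\max\Big\{\log P,\log\frac X\mu\Big\}
\]
is bounded above. The substitution rule for absolutely continuous functions gives $V(T)-V(0)=\int_0^T\Gamma\,dt$ along the solution. Integrating \eqref{eq:hj} and using \eqref{eq:budget}, we obtain $\int_0^TC(f,u)\,dt\ge C^*T-O(1)$.
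\end{proof}

Inequality \eqref{eq:hj} is an ergodic Hamilton--Jacobi inequality, of the kind used to optimize the growth of positive systems in~\cite{calvez}.

Theorem~\ref{th:exact} changes the recommendation obtained for constant policies. The derivative of the quotient in \eqref{eq:exact} has the sign of $c^v\tau(n)-c^h$, where
\[
\tau(n)=n-\mu+\frac{\ell+\lambda(n)}{|\lambda'(n)|}.
\]
Since $\tau'=(\ell+\lambda)\lambda''/(\lambda')^2$ and $\lambda$ is strictly convex, $\tau$ is strictly increasing on $[\mu,n_e]$. Under the hypotheses of the theorem, there are thus three regimes.
\begin{itemize}
\item If $c^h/c^v\le\tau(\mu)$, the optimal cost is approached by intermittent full protection.
\item If $c^h/c^v\ge\tau(n_e)$, constant vector control is optimal.
\item In between, alternating the two interventions is strictly cheaper than every eradicating policy that uses only one.
\end{itemize}
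For the last statement, the endpoint values in \eqref{eq:exact} are the optimal costs with a single intervention. This follows from Remark~\ref{rem:vector} and from the theorem with $c^v$ large. Constant protection is never optimal, by \eqref{eq:gap}.

As an example, take the values $\omega=\beta^h=\beta^v=0.2$, $\gamma=0.4$, and $\mu=0.1$ from~\cite{zino}. Then $\sigma_0=2$, and the theorem applies. Without vector control, timing lowers the required average protection from $0.5$ to about $0.412$. The mixed regime is approximately $0.086<c^h/c^v<0.109$.

\begin{remark}
We do not determine $C_{\rm dyn}$ for $\mu<\gamma<\sigma_0\mu$, and \eqref{eq:exact} can fail there. Let $c^v=1$, $c^h=n_e=3\gamma$, and $\mu\to0$ with $K$ fixed. The right side of \eqref{eq:exact} tends to $3\gamma$. Now use $(f,u)=(1,\gamma)$ for a quarter of the time and $(0,\frac{\sqrt3}2n_e-\mu)$ for the rest. The first abscissa is $-\gamma$ and the second is below $\gamma/3$, so Lemma~\ref{lem:slow} applies. The cost is below $2.95\gamma$. Corollary~\ref{cor:sdp} remains valid in this range.
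\end{remark}

\section{Conclusion}

On reciprocal HV-SIS networks with linear costs, scheduling and feedback can save at most half of the long-run cost of eradication. This bound is sharp, and a constant policy that meets it can be computed by semidefinite programming. Without reciprocity, the worst-case factor for protection equals the length of the longest transmission cycle. For a single population with $\gamma\le\mu$ or $\gamma\ge\sigma_0\mu$, we found the optimal cost exactly, together with the prices for which both interventions are needed.

Several questions remain. The first is the exact cost when $\mu<\gamma<\sigma_0\mu$. The second is the effect of incubation stages and vector dispersal, which add longer transmission cycles, and of seasonal birth rates, for which periodic policies are the natural benchmark. The third is whether a similar comparison holds for endemic prevalence when the budget is too small for eradication.

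\end{document}
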